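# Stop the Butterfly Early: Block Hadamard Smoothers Are Instance-Optimal for Gradient Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit gradient communication uses a linear transform to smooth outliers before group-wise quantization. SDP4Bit chooses small Hadamard blocks that fit inside a quantization group, for speed, and expects larger blocks to smooth better. We ask what this restriction costs. For every gradient, after a random signed permutation, some block size dividing the group size has quantization variance within an absolute constant of the best **arbitrary invertible linear transform of the whole gradient**. We determine the variance of every block size up to constants. Larger blocks are not always better: with group size $n$, the full transform can lose a factor of order $\ln n/\ln\ln n$ to an intermediate one. Every fixed linear smoother loses a factor of order $\ln n$ on some input distribution, whereas stopping the fast Hadamard transform at its best stage loses only a constant. Finally, on Gaussian scale mixtures every rotation stochastically decreases the quantization scale, which extends Vaaler's cube slicing theorem.

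## 1 Introduction

A group-wise integer quantizer sets its step from the largest entry in each group, so one outlier degrades all its neighbors. SDP4Bit [1] therefore multiplies gradients by a block-diagonal Hadamard matrix, with blocks of size 32 inside groups of size 128. Its fused kernel requires the block size to divide the group size. The authors present the small block as a compromise between smoothing and overhead.

Existing theory does not price this compromise. The classical bound for randomized Hadamard transforms [2, 3] can exceed the optimum by a factor of order $\ln n$. The analysis of block rotations in [4] gives upper bounds, and its bound under random signs improves as the block grows. *To our knowledge, the best linear smoother for a given distribution of magnitudes has not been determined, even up to a constant factor.*

Our contributions are as follows:

- We prove that block Hadamard smoothers aligned with the groups are optimal, up to a constant, among all invertible linear maps. Competitors may be dense, non-orthogonal, mix different groups, and be tuned to the gradient's magnitudes.
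- We give a two-sided formula for every block size, assuming only finite variance.
- We show that a larger block can be worse, both at the sizes used in [1] and by an unbounded factor.
- We prove an exact comparison showing that no rotation increases the scale distribution on Gaussian scale mixtures.

## 2 Preliminaries

### 2.1 Quantization

The group size $n\ge4$ is a power of two dividing the dimension $d$. For bit-width $k\ge 2$, put $m=2^{k-1}-1$. A nonzero group $y\in\mathbb R^n$ is quantized as

$$Q(y)_i=\Delta\,\big(\mathrm{round}(y_i/\Delta+u_i)-u_i\big),\qquad \Delta=\|y\|_\infty/m,$$

and $Q(0)=0$. The $u_i$ are independent, uniform on $(-\frac12,\frac12)$, and generated from a shared seed. This is the quantizer of [1] with subtractive dither [5], which provides the unbiasedness assumed in the convergence theorem of [1]. Given $y$, the errors are independent and uniform on $[-\Delta/2,\Delta/2]$.

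### 2.2 Linear Smoothers

A *linear smoother* is an invertible $T\in\mathbb R^{d\times d}$. With $Q$ applied to each group $G$, the compressor $T^{-1}Q(Tg)$ is unbiased, and

$$\mathbb E\|T^{-1}Q(Tg)-g\|_2^2=\frac{\mathcal E(T,g)}{12m^2},\qquad \mathcal E(T,g)=\sum_G\|(Tg)_G\|_\infty^2\,\|(T^{-1})_{\cdot,G}\|_F^2 .$$

This is the variance that [1] bounds by $\kappa\|g\|_2^2$.

For $b\mid n$, let $H_b$ be the orthogonal Sylvester–Hadamard matrix and let $B_b=I\otimes H_b$. Thus $B_1$ does no smoothing. We write $\Pi$ for a uniformly random signed permutation matrix. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 3 Methodology

The fast Hadamard transform computes $B_1y,B_2y,B_4y,\dots,B_ny$ in succession, with one butterfly stage per step. We keep the stage with the smallest peak.

**Algorithm 1: Early-Stopped Hadamard Smoother**

1. Apply $\Pi$, generated from a shared seed, to the gradient $g$.
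2. For each group $y$, run the butterfly and find the $b\mid n$ minimizing $\|B_by\|_\infty$.
3. Send $b$, the scale, and the integers of $Q(B_by)$.
4. At the receiver, dequantize, apply $B_b$ to each group, and undo $\Pi$.

The algorithm uses $O(d\log n)$ operations. For $n=128$, sending $b$ takes three bits per group. The choice of $b$ is independent of the dither, so the output is unbiased. Its variance is at most $\min_b\mathbb E\,\mathcal E(B_b,\Pi g)/(12m^2)$.

Changing block size between two reduction levels requires only the intervening stages, because $B_{b'}B_b=I\otimes H_{b'/b}\otimes I_b$ for $b\le b'$.

## 4 Theoretical Analysis

### 4.1 Counterexample to Monotonicity in the Block Size

A large block dilutes each outlier, but it also has many rows in which the signs of different outliers can align. This can make it worse even after random permutation and sign changes.

**Counterexample 4.1.** Let $d=n=128$, and let $g$ have seven entries equal to one and the rest zero.

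Let $W$ be the largest number of nonzero entries of $\Pi g$ in one of the four blocks of size 32. Hypergeometric counting gives, to five decimals:

| $w$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\Pr(W=w)$ | .16524 | .57466 | .21742 | .03886 | .00368 | .00014 |

Hence $128\,\mathbb E\|B_{32}\Pi g\|_\infty^2\le4\,\mathbb EW^2<41.7$.

For the full transform, identify positions with $\mathbb F_2^7$. Let $2^\nu$ count the even-sized subsets of the support that sum to zero. Given the support, some row aligns all seven signs with probability $2^{-\nu}$. We have

$$\mathbb E2^\nu\le1+\tfrac{35}{125}+\tfrac7{123},\qquad 2^{-\nu}\ge1-\tfrac12(2^\nu-1).$$

So alignment has probability at least $0.83$. The coordinates of $\sqrt{128}\,H_{128}\Pi g$ are odd integers with mean square 7, so their peak is always at least 3. Therefore

$$128\,\mathbb E\|B_{128}\Pi g\|_\infty^2\ge9+40(0.83)=42.2 .$$

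Section 5 makes this gap unbounded.

### 4.2 Optimality Analysis

Proofs of the following theorems are in Appendix A.

**Theorem 4.1 (Instance optimality).** *There is an absolute constant $C$ such that the following hold for all $n,d$ and every invertible $T\in\mathbb R^{d\times d}$.*

*(a) For every $g\in\mathbb R^d$,*
$$\min_{b\mid n}\mathbb E\,\mathcal E(B_b,\Pi g)\le C\,\mathbb E\,\mathcal E(T,\Pi g).$$

*(b) If $x$ has i.i.d. centered coordinates of finite variance, then*
$$\min_{b\mid n}\mathbb E\,\mathcal E(B_b,x)\le C\,\mathbb E\,\mathcal E(T,x).$$

**Remark 4.1.** Part (a) can be averaged over a random $T$. Consider any randomized linear smoother designed with full knowledge of the magnitudes of $g$, but not their positions or signs. On some signed permutation of $g$, its variance is at least $1/C$ times that of Algorithm 1.

Three quantities determine the best block size.

**Definition 4.1.** Let $X$ be symmetric with variance $\sigma^2\in(0,\infty)$, and let $X_1,\dots,X_n$ be independent copies. Put

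$$L=1+\ln n,\qquad \ell_b=1+\ln(n/b),\qquad M^2=\mathbb E\max_{j\le n}X_j^2,$$

$$\bar X=X\mathbf 1\{|X|\le2M\},\qquad \Lambda(u)=\ln\mathbb E\cosh(u\bar X).$$

The *spike term* is $M/\sqrt b$. The *collision term* and the *interference term* are, respectively,

$$\gamma_b=\inf\Big\{t>0:\ b\,\Lambda\Big(\frac{\ell_b}{t\sqrt b}\Big)\le\ell_b\Big\},\qquad
\rho_b=\inf\Big\{t>0:\ \mathbb E\min\Big(\frac{LX^2}{t^2},\frac{\sqrt b\,|X|}{t}\Big)\le1\Big\}.$$

They measure the largest outlier after dilution, the most heavily loaded block, and sign alignment within a block.

**Theorem 4.2 (Variance formula).** *For $x=(X_1,\dots,X_n)$, let $\psi_b^2=\mathbb E\|B_bx\|_\infty^2$. Then*

$$\psi_b\asymp\Phi_b:=\max\{M/\sqrt b,\ \gamma_b,\ \rho_b\}.$$

Together, the theorems give $\inf_T\mathbb E\,\mathcal E(T,x)\asymp d\min_{b\mid n}\Phi_b^2$ when $x$ consists of $d$ independent copies of $X$.

### 4.3 An Exact Comparison for Gaussian Mixtures

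One comparison between block sizes holds with no loss of constants. For Laplace, Student and symmetric stable coordinates, every block size is at least as good as $b=1$.

**Theorem 4.3.** *Let $x_j=\sqrt{\lambda_j}Z_j$, where $Z$ is standard Gaussian in $\mathbb R^n$ and $\lambda\in[0,\infty)^n$ is any random vector independent of $Z$. For every fixed orthogonal $U$ and every $t>0$,*

$$\Pr(\|Ux\|_\infty\le t)\ge\Pr(\|x\|_\infty\le t).$$

**Remark 4.2.** Taking $\lambda\in\{0,1\}^n$ and $t\to0$ recovers Vaaler's theorem [6] that coordinate sections have the least volume among central sections of the cube. The weaker comparison of second moments already follows from Šidák's inequality [7] and convexity.

## 5 Evaluation

We evaluate the formula analytically on three distributions. In the sparse model, $X$ is a random sign with probability $s/n$ and zero otherwise, where $2\le s\le\sqrt n$. The table gives $\mathbb E\,\mathcal E/(d\sigma^2)$ up to absolute constants. Appendix B contains the calculations.

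| Coordinates | $b=1$ | $b=n$ | Best linear smoother | Attained at |
|---|---|---|---|---|
| Random signs | $1$ | $\ln n$ | $1$ | $b=1$ |
| Laplace | $\ln^2n$ | $\ln n$ | $\ln n$ | any $b\ge\ln n$ |
| Sparse | $n/s$ | $\min(s,\ln n)$ | $\ln s$ | $b\asymp n\ln s/s$ |

**Small blocks can suffice.** For Laplace coordinates, blocks of logarithmic size are within a constant of every dense transform.

**Large blocks can hurt.** With $s$ outliers per group, the optimum is attained with about $\ln s$ outliers per block. At $s\asymp\ln n$, the full transform loses a factor of order $\ln n/\ln\ln n$. By Lemma A.3, Hadamard blocks larger than the group lose at least this order too.

**Adaptation is necessary.** Every fixed linear smoother, even a randomized one, loses a factor of order at least $\ln n$ on random signs or on the sparse model with $s=2$. Algorithm 1 is within a constant on both.

## 6 Related Work

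The logarithmic peak bound for randomized Hadamard transforms is due to Ailon and Chazelle [2]. Suresh et al. [3] applied it to distributed mean estimation. It gives Theorem 4.1 with $O(\ln n)$ in place of $C$.

The closest work is by Sanjeet et al. [4]. They bound the peak after a block Hadamard rotation using block $\ell_1$ norms and, under random signs, the $\ell_2$ norm. Their deterministic bound can grow with the block size, while their probabilistic bound decreases. Narita and Sato [8] bound the interference between outlier channels. Our results add matching lower bounds and a comparison with every invertible transform.

WUSH [9] and SpectrumQuant [10] derive transforms, with optimality guarantees, from second moments. For i.i.d. coordinates, all $B_b$ produce the same covariance, so second moments cannot choose among them. Kashin representations [11] achieve a constant peak through nonlinear encoding and lie outside our comparison class.

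Salem–Zygmund-type lower bounds for random linear combinations, such as [12], assume regularity of the functions and coefficients. We need a bound for arbitrary matrices and finite-variance laws. Our $\rho_b$ is modeled on Montgomery-Smith's use of the $K$-functional [13], and $\gamma_b$ on Latała's moment formula [14]. Lemma A.2 uses the Hoffmann-Jørgensen stopping argument [15]. Comparisons like Lemma A.5 go back to Kwapień and Schütt [16].

## 7 Conclusion

When outlier positions are unknown, choosing the Hadamard block size captures all that linear smoothing can achieve, up to a constant. In particular, the alignment needed for kernel fusion costs only a constant factor.

The constant in our proof is large, so Theorem 4.1 does not give a useful numerical guarantee at $n=128$. Our variance lower bounds concern the dithered quantizer and do not cover smoothers calibrated to known outlier positions. We have not run training experiments.

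# Appendix

## A Proofs

We use five published results. The $\varepsilon_j$ denote independent random signs.

- **Lévy's inequalities** [15, Prop. 2.3]. For independent symmetric random vectors $\xi_r$, both $\Pr(\max_r\|\xi_r\|>t)$ and $\Pr(\max_r\|\xi_1+\dots+\xi_r\|>t)$ are at most $2\Pr(\|\sum_r\xi_r\|>t)$.
- **Contraction** [15, Thm. 4.12]. If each $\varphi_j$ is 1-Lipschitz with $\varphi_j(0)=0$, then $\mathbb E\max_i|\sum_j\varepsilon_j\varphi_j(t_{ij})|\le2\,\mathbb E\max_i|\sum_j\varepsilon_jt_{ij}|$.
- **Symmetrization** [15, Lemma 6.3]. For independent centered random vectors, the $L^2$ norms of $\|\sum\xi_j\|$ and $\|\sum\varepsilon_j\xi_j\|$ agree within a factor of 2.
- **Bernoulli minoration** [17, Ch. 5]. If $t_1,\dots,t_N$ have pairwise Euclidean distances at least $\alpha$ and sup-norms at most $\beta$, then $\mathbb E\max_i\sum_j\varepsilon_jt_{ij}\gtrsim\min(\alpha\sqrt{\ln N},\alpha^2/\beta)$.
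- **GHS inequality** [18]. Let $V$ be even and $C^1$, with $V'$ convex on $[0,\infty)$ and $V(u)/|u|\to\infty$. The variance of the density proportional to $e^{hu-V(u)}$ is largest at $h=0$.

### A.1 Notation and Elementary Bounds

Let $X$ be as in Definition 4.1, and let $x$ consist of independent copies of $X$. For $A\in\mathbb R^{n\times d}$, put $\|A\|_X^2=\mathbb E\|Ax\|_\infty^2$.

Call $A$ *admissible* if $AS=I_n$ for some $S$ with $\|S\|_F^2\le n$. Then $n=\operatorname{tr}(AS)\le\sqrt n\,\|A\|_F$, so

$$\|A\|_X\ge\sigma\|A\|_F/\sqrt n\ge\sigma.\tag{1}$$

By Jensen's inequality, replacing $X$ by a conditional expectation does not increase the first or second moment of $\|Ax\|_\infty$. By symmetry, this covers $X\mathbf 1\{|X|\in I\}$ for any Borel set $I$.

For disjoint column sets $J_r$ and arbitrary rows $i_r$, apply Lévy's inequality to the vectors $\sum_{j\in J_r}A_{\cdot j}X_j$ and the sum over the remaining columns. This gives

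$$\mathbb E\max_r\Big|\sum_{j\in J_r}A_{i_rj}X_j\Big|^2\le2\|A\|_X^2,\tag{2}$$

and the same bound with $\bar X_j$ on the left.

We also have

$$\rho_b\le\sigma\sqrt{\min(b,L)},\qquad \rho_b\le\rho_{2b}\le\sqrt2\rho_b,\qquad \gamma_b\le\max(2\ell_bM/\sqrt b,\ \rho_b).\tag{3}$$

The first two statements follow from the definition. For the third, let $t$ be the maximum and put $Z=\bar X/(t\sqrt b)$. Then $|\ell_bZ|\le1$, so

$$\cosh(\ell_bZ)-1\le\ell_b^2Z^2\le\ell_b\min(LZ^2,|Z|).$$

The last expression has mean at most $\ell_b/b$, as required.

### A.2 Three Estimates

**Lemma A.1 (Upper bound).** $\psi_b\le11\,\Phi_b$.

*Proof.* Rescale $X$ so that $\Phi_b=1$. Write $Z=X/\sqrt b$ and $\ell=\ell_b$. Then

$$b\,\mathbb E\min(LZ^2,|Z|)\le1,\qquad b\Lambda(\ell/\sqrt b)\le\ell.$$

If $W\ge0$ and $\mathbb Ee^{\theta W}\le e^{a\theta}$ for some $\theta\ge1$, then $\Pr(W>a+u)\le e^{-u}$, and hence $\|W\|_{L^2}\le a+\sqrt2$. We split the entries into three classes.

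*Small entries: $|Z|\le1/L$.* Their contribution $W$ to one output coordinate satisfies $\mathbb Ee^{\pm LW}\le(1+L/b)^b\le e^L$. Thus $\mathbb Ee^{L\max|W|}\le2ne^L\le e^{2L}$. They contribute at most $2+\sqrt2$ to $\psi_b$.

*Medium entries: $|Z|>1/L$ and $|X|\le2M$.* Let $Y=|Z|$ on this event and $Y=0$ otherwise, so that $b\,\mathbb EY\le1$. Put $h=\mathbb E\cosh(\ell Y)\le e^{\ell/b}$. From $e^u\le2\cosh u-1+u$ we get

$$\mathbb Ee^{\ell Y}\le h^2+\ell/b\le e^{3\ell/b}.$$

Their contribution to an output coordinate is at most the sum $W$ of the $Y_j$ in its block. There are $n/b\le e^\ell$ blocks, so $\mathbb Ee^{\ell\max W}\le e^{4\ell}$. They contribute at most $4+\sqrt2$.

*Remaining entries.* Put $Y_j=|X_j|\mathbf 1\{|X_j|>2M\}$. All $Y_j$ vanish with probability at least $3/4$. Restricting to the events where exactly one is nonzero gives $M^2\ge\frac34n\,\mathbb EY_1^2$. Hence $n\,\mathbb EY_1\le n\,\mathbb EY_1^2/(2M)\le\frac23M$, and

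$$\mathbb E\Big(\sum_jY_j\Big)^2\le\tfrac43M^2+\tfrac49M^2=\tfrac{16}9M^2.$$

They contribute at most $\frac43M/\sqrt b\le\frac43$. The three contributions sum to less than 11. ∎

**Lemma A.2 (Collisions).** *Let $J_1,\dots,J_q$ be disjoint and let $Y_r=\sum_{j\in J_r}a_j\bar X_j$. Suppose $|a_j\bar X_j|\le\beta$ for all $j$, and $\mathbb E\max_rY_r^2\le\beta^2$. With $\ell=1+\ln q$, some $r$ satisfies*

$$\sum_{j\in J_r}\Lambda\Big(\frac{\ell|a_j|}{15\beta}\Big)\le\ell.$$

*Proof.* All $|Y_r|$ are at most $4\beta$ with probability at least $15/16$. By independence, some $r$ has $p:=\Pr(|Y_r|>4\beta)\le1/(15q)$.

Add the terms of this $Y_r$ in order. Stop and restart whenever the partial sum has moved by more than $4\beta$ since the previous stop. Each move has size at most $5\beta$. Given the past, another stop has probability at most $2p\le e^{-\ell}$, by Lévy's inequality with the remaining terms ordered first.

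Thus $\Pr(|Y_r|>5\beta h)\le e^{-h\ell}$ for integers $h\ge0$. So $|Y_r|/(5\beta)$ is stochastically dominated by $1+\xi/\ell$, with $\xi$ standard exponential. It follows that

$$\mathbb Ee^{\ell Y_r/(15\beta)}\le\tfrac32e^{\ell/3}\le e^\ell.$$

By independence and symmetry, the logarithm of the left side is the sum in the statement. ∎

**Lemma A.3 (Interference).** *Let $A$ be admissible. Suppose that, after deleting at most $n/2$ columns, every row satisfies*

$$\sum_jA_{ij}^2\,\mathbf 1\{|A_{ij}|>b^{-1/2}\}\le\tfrac1{64}.$$

*Then $\rho_b\lesssim\|A\|_X$.*

*Proof.* For $n$ below any absolute constant, this follows from (1) and (3). So assume $n$ is large.

*Step 1: separated rows.* Form $V$ by zeroing the deleted columns of $A$ and clipping the other entries to $[-b^{-1/2},b^{-1/2}]$. Contraction, conditional on the $|X_j|$, gives $\mathbb E\|Vx\|_\infty\le2\|A\|_X$.

Let $R$ be any $n\times d$ matrix of rank at most $3n/4$, and let $P$ project onto the orthogonal complement of its column space. Then

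$$n/4\le\operatorname{tr}P=\operatorname{tr}\big(P(A-R)S\big)\le\sqrt n\,\|A-R\|_F.\tag{4}$$

Take a maximal set of rows of $V$ with pairwise distances at least $1/8$. Suppose it has at most $n/4$ members. Replace every row of $V$ by a member at distance less than $1/8$, and restore the deleted columns of $A$. The resulting $R$ has rank at most $3n/4$. Clipping moved each row by at most $1/8$, so $\|A-R\|_F<\sqrt n/4$, contradicting (4). Hence $V$ has more than $n/4$ such separated rows.

*Step 2: bounded variables.* Rescale $X$ so that $\rho_b=1$. It remains to show $\mathbb E\|Vx\|_\infty\gtrsim1$. Put $\tau=\sqrt b/L$ and $\mu=\mathbb E|X|\mathbf 1\{|X|>\tau\}$. Then

$$L\,\mathbb EX^2\mathbf 1\{|X|\le\tau\}+\sqrt b\,\mu=1.$$

If the first term is at least $1/2$, set $Y=X\mathbf 1\{|X|\le\tau\}$.

Otherwise $\sqrt b\,\mu\ge1/2$, and so $\mu\tau\ge1/(2L)$. Write $X=\varepsilon|X|$. Using auxiliary randomness, enlarge $\{|X|>\tau\}$ to an event $\Omega$, independent of $\varepsilon$, with probability $p=\min(1,\mu/\tau)$. Set

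$$Y=\mathbb E\big[X\mathbf 1\{|X|>\tau\}\mid\varepsilon,\mathbf 1_\Omega\big]=\varepsilon(\mu/p)\mathbf 1_\Omega .$$

In either case, a vector $y$ of independent copies of $Y$ satisfies $\mathbb E\|Vy\|_\infty\le\mathbb E\|Vx\|_\infty$. Moreover, one of the following holds:

(i) $|Y|\le\tau$ and $\mathbb EY^2\ge1/(2L)$;

(ii) $Y=\mu\varepsilon$, with $\mu\sqrt b\ge1/2$ and $\mu^2L\ge1/2$.

*Step 3: minoration.* In case (ii), Bernoulli minoration on the separated rows gives

$$\mathbb E\|Vy\|_\infty\gtrsim\mu\min(\sqrt L,\sqrt b)\gtrsim1.$$

In case (i), take two separated rows $i,i'$. The sum $\sum_j(V_{ij}-V_{i'j})^2Y_j^2$ has independent terms in $[0,4/L^2]$ and mean at least $1/(128L)$. By Chernoff's bound, it is at least $1/(256L)$ except with probability $e^{-L/4096}$.

Keep $N=\lfloor e^{L/16384}\rfloor$ separated rows. With probability at least $1/2$, this bound holds for all their pairs. Condition on such values of $|Y_j|$. The vectors $(V_{ij}|Y_j|)_j$ have sup-norm at most $1/L$ and pairwise distance at least $1/(16\sqrt L)$. Since $\ln N\gtrsim L$, Bernoulli minoration again gives $\mathbb E\|Vy\|_\infty\gtrsim1$. ∎

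**Proof of Theorem 4.2.** The upper bound is Lemma A.1. For the lower bound, take $A=B_b\in\mathbb R^{n\times n}$, which is admissible. Inequality (2) with singletons gives $M/\sqrt b\le\sqrt2\,\psi_b$. Lemma A.2, with one row from each block and $\beta=3\psi_b$, gives $\gamma_b\le45\psi_b$. Lemma A.3, with no deleted columns, gives $\rho_b\lesssim\psi_b$. ∎

### A.3 Extracting a Block Size from an Arbitrary Matrix

Small entries of a matrix force interference, and large entries force spikes and collisions. We find one block size at which all three terms are controlled.

**Lemma A.4.** *Every admissible $A$ satisfies $\min_{b\mid n}\psi_b\lesssim\|A\|_X$.*

*Proof.* Rescale $X$ so that $\|A\|_X=1$. By (1), $\sigma\le1$.

*Step 1: remove the largest columns.* Let $D$ consist of the $n/4$ columns with largest sup-norm, and let $\alpha$ be the least of these norms. By (2),

$$\alpha^2M^2/4\le\alpha^2\,\mathbb E\max_{j\le n/4}X_j^2\le2.$$

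Consequently

$$|A_{ij}|\le3/M\qquad\text{for all }i\text{ and all }j\notin D.\tag{5}$$

*Step 2: locate a threshold.* A *$b$-cluster* is a row $i$ together with a set $J$ of at most $b$ columns outside $D$, such that

$$|A_{ij}|>b^{-1/2}\ \text{ for all }j\in J,\qquad\sum_{j\in J}A_{ij}^2>\tfrac1{64}.$$

Call $b\mid n$ *crowded* if there are $\lceil n/(4b)\rceil$ such clusters with disjoint column sets.

If $b$ is not crowded, a maximal disjoint family covers fewer than $n/4$ columns. Delete these columns and $D$. A row violating the hypothesis of Lemma A.3 would supply another cluster: take all its remaining entries above $b^{-1/2}$ in magnitude, or any $b$ of them if there are more than $b$. So that lemma applies, and $\rho_b\lesssim1$.

If no size is crowded, then $\rho_n\lesssim1$ and $M/\sqrt n\le\sigma\le1$. By (3), $\Phi_n\lesssim1$, and Lemma A.1 finishes the proof.

Otherwise let $b$ be the smallest crowded size. By (3), either $b=1$ and $\rho_b\le1$, or $\rho_b\le\sqrt2\rho_{b/2}\lesssim1$. Thus

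$$\rho_{b'}\lesssim1\qquad\text{for every }b'\le b.\tag{6}$$

*Step 3: select one entry.* Put $\ell=\ell_b$ and $q=\lceil n/(4b)\rceil$, so that $\ell/3\le1+\ln q\le\ell$. By (2) and (5), Lemma A.2 applies to the $q$ clusters with $\beta=6$. Some cluster therefore satisfies

$$\sum_{j\in J}\Lambda(\ell|A_{ij}|/270)\le\ell.$$

Its squared entries sum to more than $1/64$. Hence one of their magnitudes $a$ satisfies

$$\Lambda(\ell a/270)\le64\,\ell a^2,\qquad b^{-1/2}<a\le3/M.\tag{7}$$

*Step 4: choose the block size.* If $a>1$, then $\psi_1=M\le3$.

If $a>\ell/\sqrt b$, then $\ell M/\sqrt b\le3$. By (3) and (6), $\Phi_b\lesssim1$, and Lemma A.1 applies.

In the remaining case $a\le\min(1,\ell/\sqrt b)$. Let $b'$ be the power of two with $a^{-2}\le b'<2a^{-2}$. Then $1\le b'\le b$ and $M/\sqrt{b'}\le aM\le3$. Also

$$\ell\le\ell_{b'}\le\ell+\ln(ba^2)\le\ell+2\ln\ell\le2\ell.$$

By (7),

$$b'\Lambda\Big(\frac{\ell_{b'}}{540\sqrt{b'}}\Big)\le2a^{-2}\Lambda(\ell a/270)\le128\,\ell_{b'}.$$

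Since $\Lambda$ is convex and $\Lambda(0)=0$, this gives $\gamma_{b'}\le128\cdot540$. With (6), we obtain $\Phi_{b'}\lesssim1$. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 4.1

**Part (b).** The map $v\mapsto\sqrt{\mathcal E(T,v)}$ is a norm, so by symmetrization we may assume the coordinates are symmetric. The case of zero variance is trivial.

For a group $G$, put $w=\|(T^{-1})_{\cdot,G}\|_F/\sqrt n$. The matrix $A=wT_{G,\cdot}$ is admissible, with right inverse $(T^{-1})_{\cdot,G}/w$. This group contributes $n\|A\|_X^2$ to $\mathbb E\,\mathcal E(T,x)$. Lemma A.4 gives

$$\mathbb E\,\mathcal E(T,x)\gtrsim d\min_b\psi_b^2=\min_b\mathbb E\,\mathcal E(B_b,x).$$

For part (a) we compare sampling with and without replacement.

**Lemma A.5.** *Let $\mathcal N$ be a norm on $\mathbb R^d$ invariant under signed permutations. Let $x_j=\varepsilon_jg_{I_j}$, with independent uniform indices $I_j\in[d]$. Then*

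$$(1-1/e)^2\mathcal N(g)^2\le\mathbb E\,\mathcal N(x)^2\le32\,\mathcal N(g)^2.$$

*Proof.* Such a norm is monotone in the absolute values of the coordinates. Let $F$ be the set of sampled indices. Then $\mathcal N(x)\ge\mathcal N(g\mathbf 1_F)$. Every index lies in $F$ with probability at least $1-1/e$, so Jensen's inequality gives the lower bound.

For the upper bound, order $|g_1|\ge\dots\ge|g_d|$. The ratios $\#\{j:I_j\le r\}/r$ form a martingale as $r$ decreases from $d$ to 1. Their maximum $K$ is at least 1, and Doob's inequality gives $\mathbb EK^2\le8$.

The $j$-th smallest sampled index is at least $j/K$. So the decreasing rearrangement of $|x|$ is dominated by the first $d$ entries of the vector that repeats each $|g_i|$ exactly $\lceil K\rceil$ times. The triangle inequality gives $\mathcal N(x)\le\lceil K\rceil\mathcal N(g)\le2K\mathcal N(g)$. ∎

**Part (a).** The norm $\mathcal N_T(v)=(\mathbb E_\Pi\mathcal E(T,\Pi v))^{1/2}$ is invariant under signed permutations. For $x$ as in Lemma A.5, $\Pi x$ has the same law as $x$. Hence

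$$\mathbb E\,\mathcal E(T,x)=\mathbb E\,\mathcal N_T(x)^2\asymp\mathbb E\,\mathcal E(T,\Pi g).$$

The same holds for every $B_b$. Now apply part (b) to $x$. ∎

### A.5 Proof of Theorem 4.3

Condition on $\lambda$. By continuity, assume all $\lambda_j>0$. For $v>0$, put

$$f_v(y)=\Pr(|y+\sqrt vZ_1|\le t),\qquad c_v=-f_v''(0)/f_v(0)>0.$$

Differentiation gives $(\ln f_v)''(y)=-1/v+\mathrm{Var}_y/v^2$, where $\mathrm{Var}_y$ is the variance of $N(y,v)$ conditioned on $[-t,t]$.

Apply the GHS inequality to $V(u)=u^2/(2v)+(u/t)^{2p}$ and let the integer $p\to\infty$. This gives $\mathrm{Var}_y\le\mathrm{Var}_0$. Therefore

$$\Psi(z)=\prod_if_v(z_i)e^{c_vz_i^2/2}$$

is even and log-concave.

Let $\Sigma_v=U\operatorname{diag}(\max(\lambda_j,v))U^\top$, and define

$$F_v(y)=\Pr\big(y+N(0,\Sigma_v)\in[-t,t]^n\big).$$

Fix $v\notin\{\lambda_j\}$. Let $E_v$ be the span of the columns of $U$ with $\lambda_j<v$. A vector $W\sim N(0,\Sigma_v-vI)$ lies in $E_v^\perp$. Thus, for $y\in E_v$,

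$$F_v(y)=e^{-c_v\|y\|_2^2/2}\;\mathbb E\big[\Psi(y+W)e^{-c_v\|W\|_2^2/2}\big].$$

The expectation is even in $y$. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa's theorem). It is therefore largest at zero, which gives $F_v(y)\le F_v(0)e^{-c_v\|y\|_2^2/2}$ on $E_v$.

Since $d\Sigma_v/dv$ is the projection onto $E_v$, the heat equation gives

$$\frac{d}{dv}\ln F_v(0)=\frac{\Delta_{E_v}F_v(0)}{2F_v(0)}\le-\frac{c_v}2\,\#\{j:\lambda_j<v\},$$

where $\Delta_{E_v}$ is the Laplacian along $E_v$. Equality holds when $U=I$. At $v=\max_j\lambda_j$, the value $F_v(0)$ does not depend on $U$. Integrating down to $v=\min_j\lambda_j$ proves the theorem. ∎

## B Calculations for Section 5

**Random signs.** Here $M=\psi_1=1$ and $\rho_n=\sqrt L$. By (3), $\psi_n^2\asymp L$. By (1), no smoother improves on $b=1$.

**Laplace.** For the density $e^{-|u|}/2$, we have $M\asymp L$ and $\rho_b^2\asymp\min(b,L)$. Since $\Lambda(u)\le2u^2$ for $|u|\le1/2$, we also have $\gamma_b^2\lesssim\ell_b+\ell_b^2/b$. Hence $\psi_b^2\asymp L+L^2/b$.

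**Sparse model.** Here $\sigma^2=s/n$, $M\asymp1$ and $\bar X=X$. Put $q=n/b$. Since $\Lambda(u)\le\sigma^2u^2$ for $|u|\le1$,

$$\frac{M^2}{b\sigma^2}\asymp\frac qs,\qquad\frac{\rho_b^2}{\sigma^2}=\min\Big(L,\frac sq\Big),\qquad\frac{\gamma_b^2}{\sigma^2}\le\max\Big(\ell_b,\frac{\ell_b^2q}{s}\Big).$$

The entry for $b=1$ follows from $\psi_1=M$. Taking $q=1$ gives $\psi_n^2/\sigma^2\asymp\min(s,L)$. Taking $q\asymp s/\ln s$ gives $\psi_b^2/\sigma^2\lesssim\ln s$.

Every block size has $\Phi_b^2/\sigma^2\gtrsim\ln s$, by three cases.

- If $q\le\sqrt s$, then $\rho_b^2/\sigma^2\ge\min(L,\sqrt s)\ge\ln s$.
- If $q>\sqrt s$ and $b\ge\ell_b$, use $\Lambda(u)\ge\ln(1+\sigma^2u^2/2)$ and $e^{\ell_b/b}\le1+2\ell_b/b$. These give $\gamma_b^2/\sigma^2\ge\ell_b/4\gtrsim\ln s$.
- If $b<\ell_b$, then $M^2/(b\sigma^2)\gtrsim\sqrt n/L\gtrsim\ln s$.

Theorem 4.1 extends this lower bound to every linear smoother.

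**Fixed smoothers.** Let $X'$ be a random sign. Let $X''$ be independent of it and sparse with $s=2$, rescaled to variance one. Each distribution has optimal cost of order $d$.

For $X=X'+X''$, we have $M^2\gtrsim n$ and $\Pr(|X|=1)\ge1/2$. Hence, for every $b$,

$$\Phi_b^2\gtrsim\max\{n/b,\ \min(b,L)\}\gtrsim L.$$

By Theorems 4.1 and 4.2, every linear smoother has cost $\gtrsim dL$ on $X$. The triangle inequality for $(\mathbb E\,\mathcal E)^{1/2}$, with the expectation also taken over $T$ if it is random, forces cost $\gtrsim dL$ on $X'$ or on $X''$. ∎
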